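\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\defn}{\triangleq}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Bin}{Bin}
\renewcommand{\hat}{\widehat}

\title{The Sharp Minimax Regret of Multi-Target Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several quantities are predicted from one measurement, we would like intervals that cover all of them jointly while none is needlessly conservative. Wen, Ahmad, and Schniter proposed to minimize the largest single-target coverage subject to joint coverage $1-\alpha$, and showed that their method converges to the optimum for each fixed score distribution that meets a regularity condition. We determine how well this problem can be solved from $n$ samples. With $K\ge2$ targets and $\alpha\le1/2$, the smallest worst-case relative regret of any jointly valid method is
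\[
(1+o(1))\sqrt{\frac{\max\{2K\log K,\ (1-\alpha)\log(n\alpha)\}}{n\alpha}}
\]
whenever this expression tends to zero, uniformly in $K$ and $\alpha$. A randomized rank method attains this regret. It needs no tuning set and no regularity condition, and it has finite-sample joint coverage under exchangeability. A simpler variant obeys an explicit finite-sample bound and converges almost surely without the regularity condition. By contrast, the worst-case regret of the original method, and of the max-rank method, does not tend to zero.
\end{abstract}

\section{Introduction}

A reconstructed image is often used for several purposes at once. One accelerated MRI scan may be screened for multiple pathologies or rated by multiple quality metrics, and each of these outputs inherits uncertainty from the reconstruction. Conformal prediction \citep{Vovk} can supply intervals that contain all $K$ true outputs with probability $1-\alpha$. Many collections of intervals meet that requirement, however, and some are far too wide for individual targets.

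\citet{Wen} choose among these collections by minimizing the largest single-target coverage. Their method learns the score distributions from a tuning set and then calibrates a common level on a second set. Their main theorem says that this level converges almost surely to the optimal one. The theorem fixes the distribution, $K$, and $\alpha$, gives no rate, and assumes that a certain CDF is strictly increasing at the optimum. It therefore leaves open how much data is needed, whether the assumption can be dropped, and whether another valid method does better.

We answer these three questions. Our criterion is the \emph{regret}, which is the excess of the largest single-target coverage over its optimal value, divided by the optimal single-target error rate. We make the following contributions.
\begin{enumerate}
\item We give a method with finite-sample joint coverage that converges to the optimum without a tuning set or a regularity condition, and we bound its regret at finite sample sizes (Theorem~\ref{thm:one}).
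\item We find the smallest worst-case regret over all valid methods, including its leading constant, uniformly in $K$ and $\alpha$, and we give a method that attains it (Theorem~\ref{thm:main}). In particular, uniform convergence is possible if and only if $n\alpha/(K\log K)\to\infty$.
\item We show that the usual conformal quantile prevents uniform convergence. The methods of \citet{Wen} and \citet{Timans} have limiting worst-case regret at least $1/4$, even for two targets (Proposition~\ref{prop:fail}).
\end{enumerate}

\section{Background}

\subsection{Multi-target conformal prediction}

Let $Z_i\in\Real^K$ be a target vector with prediction $\hat Z_i$, and let $S_i\in\Real^K$ collect the nonconformity scores $S_{i,k}=s_k(\hat Z_{i,k},Z_{i,k})$. Index $0$ is the test sample. Indices $1,\dots,n$ are all of the held-out samples, including any that a method uses for tuning. Throughout, $K\ge2$, $0<\alpha\le1/2$, and logarithms are natural.

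A \emph{method} is a measurable map from $S_1,\dots,S_n$ and an independent random seed to thresholds $\hat\zeta\in[-\infty,\infty]^K$. It reports the sets $\mc C_k=\{z:s_k(\hat Z_{0,k},z)\le\hat\zeta_k\}$. Let $\mc P_K$ be the set of laws on $\Real^K$ with continuous marginal CDFs $F_1,\dots,F_K$. We call a method \emph{valid} if
\begin{equation}\label{eq:valid}
\Pr\{S_{0,k}\le\hat\zeta_k\text{ for all }k\}\ge1-\alpha
\end{equation}
whenever $S_0,\dots,S_n$ are i.i.d.\ from some $P\in\mc P_K$.

Let $\lambda^\star$ be the $(1-\alpha)$-quantile of $T\defn\max_kF_k(S_{0,k})$. \citet{Wen} show that $\lambda^\star$ is the smallest value of $\max_kF_k(\zeta_k)$ over fixed thresholds with joint coverage at least $1-\alpha$. They estimate each $F_k$ on tuning data and take the split-conformal quantile of the estimated values of $T$. Their Theorem~2 states that, for i.i.d.\ scores, this quantile tends to $\lambda^\star$ almost surely as both data sets grow, provided that the CDF of $T$ is continuous and strictly increasing at $\lambda^\star$. We call a law with this property \emph{regular}.

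\subsection{Related work}

Equalizing the components of a simultaneous statement through their CDFs goes back to \citet{Beran}; see also \citet{Romano}. \citet{Sampson} obtain asymptotic balance for conformal hyper-rectangles. Boxes cut at the same rank in every coordinate appear in the credible bands of \citet{Besag}, the rank envelopes of \citet{Myllymaki}, and the max-rank method of \citet{Timans}. \citet{Wei} refine such ranks to obtain exact conformal rectangles. Our methods are built from these boxes, and the counting argument in Lemma~\ref{lem:loo} is the usual one for rank envelopes. Other ways to avoid a second data split are given by \citet{Fan}, \citet{Rousseau}, and \citet{Lutzow}.

Mixing a trivial prediction set with a set calibrated at an adjusted level is also a known device. \citet{Min}, for example, use it to show that average interval length can be misleading. We use it for a different purpose, with a loss that charges a trivial output the maximum amount. Minimax bounds for other calibration errors are studied by \citet{He} and \citet{Isaev}. To our knowledge, the optimal regret for the objective of \citet{Wen} has not been determined before, even up to constants.

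\section{Multi-target conformal prediction with optimal regret}

We begin by defining the regret and giving an example that shows the main obstacle. We then describe two methods and state their guarantees.

\subsection{Random variable perspective}\label{sec:rv}

For $P\in\mc P_K$, the variables $U_{i,k}\defn1-F_k(S_{i,k})$ are uniform. Define
\[
G(t)\defn\Pr\{\min_kU_{0,k}\le t\},\qquad \beta\defn\max\{t:G(t)\le\alpha\}=1-\lambda^\star .
\]
The function $G$ is $K$-Lipschitz with $t\le G(t)\le Kt$ on $[0,1]$. Hence $G(\beta)=\alpha$ and $\alpha/K\le\beta\le\alpha$. The law is regular exactly when $G$ is strictly increasing at $\beta$.

Given the thresholds, the single-target and joint error rates are
\[
b_k\defn1-F_k(\hat\zeta_k),\qquad L\defn\Pr\{S_{0,k}>\hat\zeta_k\text{ for some }k\mid\hat\zeta\}.
\]
They satisfy
\begin{equation}\label{eq:L}
G(\min_kb_k)\le L\le G(\max_kb_k),
\end{equation}
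and \eqref{eq:valid} says that $\E L\le\alpha$. We define the loss
\begin{equation}\label{eq:loss}
\ell\defn\frac{\big(\max_kF_k(\hat\zeta_k)-\lambda^\star\big)_+}{1-\lambda^\star}
=\Big(1-\frac{\min_kb_k}{\beta}\Big)_+\in[0,1],
\end{equation}
the regret $\E_P\ell$, and the minimax regret
\begin{equation}\label{eq:R}
R(n,K,\alpha)\defn\inf_{\text{valid methods}}\ \sup_{P\in\mc P_K}\E_P\ell .
\end{equation}
The normalization in \eqref{eq:loss} gives infinite thresholds loss one for every $K$ and $\alpha$. The positive part stops a method from offsetting conservative outputs with aggressive ones. Without it, one could match or beat $\lambda^\star$ on average by reporting empty sets with probability $\alpha$ and the whole line otherwise.

\paragraph{An example.}
Let $H\sim\mathrm{Bernoulli}(\theta)$ indicate that a sample is hard for all targets, and let $V\sim\mathrm{Unif}(0,1)$ be independent of $H$. Let $P_\theta$ be the law of the score vector
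\begin{equation}\label{eq:example}
(H+V,\ H+1-V,\ \dots,\ H+1-V).
\end{equation}
Then $G(t)=\min\{2t,\theta\}$ for $t\le\theta$, and $G(t)=\min\{2t-\theta,1\}$ for $t\ge\theta$. Consequently
\begin{equation}\label{eq:jump}
\beta=(\alpha+\theta)/2\ \text{ if }\theta\le\alpha,\qquad \beta=\alpha/2\ \text{ if }\theta>\alpha,
\end{equation}
and $P_\theta$ is regular for every $\theta\ne\alpha$. The optimal error rate halves as $\theta$ crosses $\alpha$, so $\lambda^\star$ cannot be estimated uniformly well. We will see that the regret can nevertheless be made uniformly small.

\subsection{Finite-sample case}

For $r\in\{1,\dots,n\}$, the \emph{box of depth $r$} sets $\hat\zeta_k$ to the $r$th largest of $S_{1,k},\dots,S_{n,k}$. Depth $0$ sets every threshold to $\infty$. Let $D(r)$ count the samples that are among the $r$ largest in at least one coordinate. For a real \emph{budget} $m\ge1$, put
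\[
r(m)\defn\max\big\{r\in\{0,\dots,n\}:D(r)\le m-1\big\}.
\]
We will use the quantities
\begin{equation}\label{eq:params}
\mu\defn n\alpha,\quad
\epsilon\defn\sqrt{\frac{(1-\alpha)\log\mu}{\mu}},\quad
\Gamma\defn\max\{2K\log K,(1-\alpha)\log\mu\},\quad
\rho\defn\sqrt{\frac{\Gamma}{\mu}},
\end{equation}
where $\epsilon$ is needed only when $\mu\ge1$.

The optimal thresholds exclude a $\Bin(n,\alpha)$ number of samples. A conventional budget, which is close to $\mu$, is too small for them about half of the time. We therefore overspend slightly and restore validity with an occasional conservative output. For $\mu\ge1$, the \emph{one-budget method} takes
\begin{equation}\label{eq:one}
m=\mu(1+\epsilon)+1,\qquad
\hat r=\begin{cases}r(m)&\text{with probability }\mu/m,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
and reports the box of depth $\hat r$.

This method pays both for overspending and for estimating $K$ quantiles. To pay only the larger of the two costs, the \emph{two-budget method} in Algorithm~\ref{alg:two} uses its larger budget only when doing so raises the depth proportionally. A random shift of the two budgets makes this decision insensitive to any one sample. Both methods take $O(Kn\log n)$ operations.

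\begin{algorithm}[t]
\caption{The two-budget method, for $\rho\le1/2$.}\label{alg:two}
\begin{algorithmic}[1]
\Require Scores $S_1,\dots,S_n\in\Real^K$ and error rate $\alpha$.
\State Set $\omega=(\Gamma/K)^{1/4}$, $W=\lceil\omega\sqrt{\mu/K}\,\rceil$, and $\nu=\mu W/(W+2)$.
\State Define $m_0(j)=\mu+(K+1)(W-j)$ and $m_1(j)=\mu(1+\rho)+(K+1)j$.
\State Draw $J$ uniformly from $\{1,\dots,W\}$, and compute $r_0=r(m_0(J))$ and $r_1=r(m_1(J))$.
\State Set $\sigma=1$ if $r_1\ge(1+\rho)r_0$, and $\sigma=0$ otherwise.
\State Set $\hat r=r_\sigma$ with probability $\nu/m_\sigma(J)$, and $\hat r=0$ otherwise.
\State \Return the box of depth $\hat r$.
\end{algorithmic}
\end{algorithm}

\paragraph{Ties.}
If ties can occur, attach an independent uniform $V_i$ to every sample, including the test sample, and order the pairs $(S_{i,k},V_i)$ lexicographically. For i.i.d.\ data this is almost surely the order of the uniform variables $(1-V_i)F_k(S_{i,k}-)+V_iF_k(S_{i,k})$. These are at most $F_k(S_{i,k})$, so their value of $\lambda^\star$ is at most the original one. Since our methods use only ranks, the guarantees below extend to arbitrary score laws, with this equally or more demanding benchmark.

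\begin{lemma}\label{lem:valid}
Both methods satisfy \eqref{eq:valid} whenever $S_0,\dots,S_n$ are exchangeable.
\end{lemma}

The proof is in Appendix~\ref{app:valid}.

\subsection{Minimax regret}

Our first theorem removes the regularity condition and the tuning set, and it supplies a rate.

\begin{theorem}\label{thm:one}
Let the scores be i.i.d.\ from any $P\in\mc P_K$. For $n\alpha\ge1$, the one-budget method satisfies
\begin{equation}\label{eq:bound}
\E_P\ell\le\sqrt{\frac{(1-\alpha)\log(n\alpha)}{n\alpha}}+5\sqrt{\frac{\log(2eK)}{n\beta}}+\frac{3}{\sqrt{n\alpha}} .
\end{equation}
Moreover, fix $P$ and $\alpha$, and make the random choice in \eqref{eq:one} by comparing one uniform variable, the same for all $n$, with $\mu/m$. Then, almost surely as $n\to\infty$,
\[
1-\hat r/n\to\lambda^\star,\qquad F_k(\hat\zeta_k)\to\lambda^\star\ \text{ for every }k,\qquad L\to\alpha .
\]
\end{theorem}

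The proof is in Appendix~\ref{app:one}. Our main theorem identifies the best possible regret.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a $\rho_0>0$ such that, for all $n\ge1$, $K\ge2$, and $\alpha\in(0,1/2]$ with
\[
\rho=\sqrt{\frac{\max\{2K\log K,\ (1-\alpha)\log(n\alpha)\}}{n\alpha}}\le\rho_0,
\]
we have
\begin{equation}\label{eq:main}
(1-\delta)\rho\le R(n,K,\alpha)\le(1+\delta)\rho .
\end{equation}
Algorithm~\ref{alg:two} attains the upper bound. Without any restriction on $\rho$, the ratio $R(n,K,\alpha)/\min\{1,\rho\}$ lies between two positive absolute constants. These statements remain true if the supremum in \eqref{eq:R} is restricted to regular laws.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The term $2K\log K$ comes from estimating $K$ quantiles when the targets fail on disjoint events. The term $(1-\alpha)\log(n\alpha)$ comes from maintaining \eqref{eq:valid} near the jump in \eqref{eq:jump}. Because of the second term, no valid method has worst-case regret $O(n^{-1/2})$, even when $K=2$. For fixed $K$, the bound \eqref{eq:bound} shows that the one-budget method already has the optimal constant.

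\section{Comparison with existing methods}

The method of \citet{Wen} and the max-rank method of \citet{Timans} both keep at least $\lceil(1-\alpha)(n'+1)\rceil$ of their $n'$ calibration score vectors inside the reported box. This property alone rules out uniform convergence, however much tuning data is available.

\begin{proposition}\label{prop:fail}
Suppose that a method always leaves at most $\alpha(n'+1)$ of $S_1,\dots,S_{n'}$ outside its box, for some fixed $n'\le n$. Then both its regret under $P_\alpha$ and the supremum of its regret over regular laws are at least
\[
\tfrac12\Pr\{\Bin(n',\alpha)>\alpha(n'+1)\},
\]
which tends to $1/4$ as $n'\to\infty$ with $\alpha$ fixed.
\end{proposition}

The proof is in Appendix~\ref{app:jump}. Thus the regularity condition of \citet{Wen} cannot be dropped for their method, and their convergence is not uniform over the laws that satisfy it.

\section{Applications in imaging}

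In multi-metric quality assessment or multi-task uncertainty quantification, Theorem~\ref{thm:main} says how many held-out images are needed. Solving $\rho=\delta$ shows that, as $\delta\to0$,
\[
n=(1+o(1))\,\frac{2\max\{K\log K,\ (1-\alpha)\log(1/\delta)\}}{\alpha\delta^2}
\]
images are necessary and sufficient for worst-case regret $\delta$. Fewer are needed when the targets tend to fail on the same images. If $\beta$ is a fixed fraction of $\alpha$, then \eqref{eq:bound} tends to zero as soon as $n\alpha/\log K\to\infty$, and the method does not need to know $\beta$.

For multi-round acquisition, \citet{Wen} assign one target to each combination of round and task, and they observe that joint coverage implies coverage in the final round. By Lemma~\ref{lem:valid}, either of our methods can be used in that protocol with the same guarantee.

\section{Conclusion}

We determined, to first order, the minimax regret for minimizing the largest single-target coverage under a joint-coverage constraint. The answer is the larger of two costs, one due to the number of targets and one due to finite-sample validity. Rank boxes attain it when they are allowed to exclude slightly more samples than the usual conformal quantile permits.

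\subsubsection*{Limitations}
Coverage requires only exchangeability, but the regret bounds assume i.i.d.\ data and fixed score functions. We have not quantified the lower-order terms in Theorem~\ref{thm:main}, and we report no experiments. Our methods are designed for the worst case and need not improve on existing ones for a given well-behaved law. They return unbounded sets with a probability that vanishes asymptotically and is fully counted in the regret, but that can be appreciable for moderate $n$. For \eqref{eq:one} it is about $0.15$ when $n\alpha=170$.

\subsubsection*{Broader impact statement}
The guarantee \eqref{eq:valid} averages over the test sample, the held-out data, and the random seed, so it does not describe an individual patient. Redrawing the seed after seeing an unbounded output invalidates it.

\appendix

\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

Fix $n+1$ score vectors with no ties in any coordinate. A superscript $-i$ marks a quantity computed without vector $i$. Let $D^+(r)$ count the vectors that are among the $r$ largest of all $n+1$ in some coordinate. For $m\ge0$, let $r^+(m)\defn\max\{r\in\{0,\dots,n\}:D^+(r)\le m\}$.

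\begin{lemma}\label{lem:loo}
For $m\ge1$ we have $r^{-i}(m)\le r^+(m)$, and for $m\ge K+1$ we have $r^{-i}(m)\ge r^+(m-K-1)$. At most $m$ indices $i$ have $S_i$ outside the box of depth $r^{-i}(m)$ built from the other vectors.
\end{lemma}

\begin{proof}
Deleting a vector changes each remaining rank, counted from the top, by $0$ or $-1$. Hence
\[
D^+(r)-1\le D^{-i}(r)\le D^+(r+1)\le D^+(r)+K,
\]
which gives both inequalities. The vector $S_i$ is outside the depth-$r$ box of the others exactly when it is counted in $D^+(r)$. Every index in the last claim is therefore counted in $D^+(r^+(m))\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Say that $i$ is \emph{missed} if $S_i$ is outside the box that the method builds from the other vectors. We show that the expected number of missed indices, over the seed, is at most $\mu$. Exchangeability then bounds the error probability by $\mu/(n+1)\le\alpha$. For the one-budget method, Lemma~\ref{lem:loo} gives the bound $m\cdot\mu/m=\mu$.

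For the two-budget method, define
\[
\sigma^+(j)\defn\ind\big\{r^+(m_1(j))\ge(1+\rho)\,r^+(m_0(j))\big\},\qquad j=0,\dots,W+1.
\]
These budgets are nonnegative because $\rho\le1/2$ implies $\mu\ge8K\log K\ge K+1$. As $j$ increases by one, $m_1$ rises by $K+1$ and $m_0$ falls by $K+1$. So $\sigma^+$ is non-decreasing, and Lemma~\ref{lem:loo} shows that the decision made without vector $i$ when $J=j$ satisfies
\[
\sigma^+(j-1)\le\sigma^{-i}(j)\le\sigma^+(j+1).
\]
For all but at most two values of $j$, the outer terms agree. Every $i$ then uses the same budget $m$, and the expected number missed is at most $m\cdot\nu/m=\nu$. For the remaining values of $j$, adding the bounds for the two budgets gives $2\nu$. The average over $J$ is at most $\nu(1+2/W)=\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We use Bernstein's inequality in the following form \citep[Section~2.8]{BLM}. If $X$ is binomial with variance $v$, then for $x>0$ and either sign,
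\begin{equation}\label{eq:bern}
\inf_{u>0}\E\, e^{u(\pm(X-\E X)-x)}\le\exp\Big(-\frac{x^2}{2(v+x/3)}\Big).
\end{equation}
With $i$ ranging over $1,\dots,n$, define
\[
N_k(t)\defn|\{i:U_{i,k}\le t\}|,\quad
N\defn|\{i:\min_kU_{i,k}\le\beta\}|,\quad
Y\defn\max_k\sup_{0\le t\le\beta}\frac{|N_k(t)-nt|}{n\beta}.
\]
Note that $N\sim\Bin(n,\alpha)$. Write $\ell(r)$ for the loss of the box of depth $r$. We first establish two lemmas.

\begin{lemma}\label{lem:det}
Almost surely, for every depth $r$ and budget $m$,
\begin{align}
\ell(r)&\le\big(1-r/(n\beta)+Y\big)_+,\label{eq:ellr}\\
D(r)&\le N+\textstyle\sum_k(r-N_k(\beta))_+,\label{eq:Dr}\\
N\le m-1\ &\Longrightarrow\ r(m)\ge\min_kN_k(\beta)\ge n\beta(1-Y).\label{eq:rm}
\end{align}
\end{lemma}

\begin{proof}
At depth $r$, the rate $b_k$ is the $r$th smallest $U_{i,k}$, or zero if $r=0$. If $b_k\le\beta$, then $r\le N_k(b_k)\le nb_k+n\beta Y$. This proves \eqref{eq:ellr}. Of the $r$ largest samples in coordinate $k$, at most $(r-N_k(\beta))_+$ are not counted in $N$. This proves \eqref{eq:Dr}, and taking $r=\min_kN_k(\beta)$ gives \eqref{eq:rm}.
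\end{proof}

\begin{lemma}\label{lem:conc}
Let $v\defn n\beta(1-\beta)$ and $\psi(x)\defn\sqrt{2x/v}+2x/(3v)$.
\begin{enumerate}
\item[(a)] $Y$ is stochastically at most $\psi(\log(2K)+X)$, where $X$ is standard exponential.
\item[(b)] If $\mu\ge1$, then $\Pr\{N>\mu(1+\epsilon)\}\le2/\sqrt\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $M_t=(N_k(t)-nt)/(1-t)$ is a martingale on $[0,\beta]$, and $|M_t|\ge|N_k(t)-nt|$. Apply Doob's maximal inequality to $e^{\pm uM_t}$, and then apply \eqref{eq:bern} to $N_k(\beta)$ with $x=(1-\beta)n\beta y=vy$. A union bound gives
\[
\Pr\{Y>y\}\le2K\exp\Big(-\frac{vy^2}{2(1+y/3)}\Big).
\]
At $y=\psi(x)$, the right side is at most $2Ke^{-x}$.

(b) Put $u=\epsilon/(3(1-\alpha))$. By \eqref{eq:bern}, the probability is at most
\[
\exp\Big(-\frac{\log\mu}{2(1+u)}\Big)\le\mu^{-1/2}\exp\Big(\frac{u\log\mu}{2}\Big),
\]
and
\[
\frac{u\log\mu}{2}=\frac{(\log\mu)^{3/2}}{6\sqrt{(1-\alpha)\mu}}\le\frac{\sqrt2}{6}\Big(\frac3e\Big)^{3/2}<\log2.\qedhere
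\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The random choice in \eqref{eq:one} discards $r(m)$ with probability $1-\mu/m\le\epsilon+1/\mu$. If it does not, and if $N\le m-1$, then \eqref{eq:ellr} and \eqref{eq:rm} give $\ell\le2Y$. By Lemma~\ref{lem:conc}(b),
\[
\E\ell\le\epsilon+3/\sqrt\mu+2\E Y .
\]
Let $u=\log(2eK)/(n\beta)$. We may assume that $5\sqrt u\le1$, since otherwise \eqref{eq:bound} is trivial. Because $\psi$ is concave and $v\ge n\beta/2$, Lemma~\ref{lem:conc}(a) gives $2\E Y\le4\sqrt u+8u/3\le5\sqrt u$. This proves \eqref{eq:bound}.

All remaining statements hold almost surely. Since $\mu/m\to1$, we have $\hat r=r(m)$ for large $n$. The law of the iterated logarithm gives $N-\mu=O(\sqrt{n\log\log n})$, while $\mu\epsilon$ has order $\sqrt{n\log n}$. Thus $N\le m-1$ for large $n$, and \eqref{eq:rm} with the strong law gives $\liminf\hat r/n\ge\beta$.

Next, fix a rational $t\in(\beta,1)$. The definition of $\beta$ gives $G(t)>\alpha$, whereas $m/n\to\alpha$. So, for large $n$,
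\[
D\big(\max_kN_k(t)\big)\ge|\{i:\min_kU_{i,k}\le t\}|>m .
\]
Hence $\hat r<\max_kN_k(t)$ and $\limsup\hat r/n\le t$. It follows that $\hat r/n\to\beta$. The Glivenko--Cantelli theorem now gives $b_k\to\beta$ for each $k$, and \eqref{eq:L} gives $L\to G(\beta)=\alpha$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:fail}}\label{app:main}

To prove \eqref{eq:main}, it suffices to show that $R/\rho\to1$ along every sequence of triples $(n,K,\alpha)$ with $\rho\to0$. All limits below refer to such a sequence, and $o_p$ refers to convergence in probability. Since $\Gamma\ge4\log2$, we have $\mu\to\infty$. If $K\ge\sqrt{\log\mu}$, then $\Gamma/K\ge\log\log\mu$, and otherwise $\Gamma/K\ge\frac12\sqrt{\log\mu}$. Therefore
\begin{equation}\label{eq:small}
\omega\to\infty\qquad\text{and}\qquad\sqrt{K/\mu}=\rho/\omega^2=o(\rho).
\end{equation}

\subsection{The upper bound}

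We run Algorithm~\ref{alg:two} under an arbitrary sequence of laws $P\in\mc P_K$ and show that $\E\ell\le(1+o(1))\rho$.

\paragraph{Step 1: two bounds on the conditional loss.}
By \eqref{eq:small}, $W=\lceil\omega^3/\rho\rceil$, and so
\[
\eta\defn(K+1)W/\mu+2/W=O(\rho/\omega)=o(\rho).
\]
Line 5 discards $r_\sigma$ with probability
\[
1-\frac{\nu}{m_\sigma(J)}\le\frac{m_\sigma(J)-\mu}{\mu}+\frac2W\le\sigma\rho+\eta .
\]
Let $\bar\ell$ be the expected loss given the data and $J$. Then $\bar\ell\le\sigma\rho+\eta+\ell(r_\sigma)$.

Put $\xi\defn(1-r_0/(n\beta))_+$. If $\sigma=0$, then \eqref{eq:ellr} gives $\ell(r_0)\le\xi+Y$. If $\sigma=1$, then $r_1\ge(1+\rho)(1-\xi)n\beta$, so $\ell(r_1)\le((1+\rho)\xi+Y-\rho)_+$. In both cases,
\begin{equation}\label{eq:sharp}
\bar\ell\le\eta+\max\{\rho,\ (1+\rho)\xi+Y\}.
\end{equation}
Line 4 also ensures that $r_\sigma\ge r_1/(1+\rho)$. If $N\le\mu(1+\rho)$, then $N\le m_1(J)-1$, so \eqref{eq:rm} gives $r_\sigma\ge n\beta(1-Y-\rho)$. Thus
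\begin{equation}\label{eq:crude}
\bar\ell\le\eta+2\rho+2Y\qquad\text{when }N\le\mu(1+\rho).
\end{equation}

\paragraph{Step 2: the size of $Y$.}
Since $\alpha/K\le\beta\le1/2$, we have $v\ge(\mu/K)(1-\alpha/K)$, and hence $1/v\le(K+1)/\mu$. Lemma~\ref{lem:conc}(a) and \eqref{eq:small} give
\begin{equation}\label{eq:Y}
\E Y^2=O(\rho^2),\qquad Y\le\sqrt{2\log(2K)/v}+o_p(\rho).
\end{equation}
Also, $2(K+1)\log(2K)=2K\log K+O(K)\le(1+o(1))\Gamma$. So $Y\le\rho+o_p(\rho)$.

\paragraph{Step 3: the size of $\xi+Y$.}
We claim that
\begin{equation}\label{eq:xiY}
\xi+Y\le\rho+o_p(\rho).
\end{equation}
Since $J$ is uniform, $W\to\infty$, and $(K+1)W\ge\omega\sqrt{K\mu}$, we have
\begin{equation}\label{eq:slack}
\frac{m_0(J)-1-\mu}{\sqrt{K\mu}}\to\infty\quad\text{in probability.}
\end{equation}
By passing to subsequences, we may treat two cases separately.

Suppose that $\beta<8\alpha/K$. From \eqref{eq:Dr} and the binomial variances,
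\[
\E\big(D(\lfloor n\beta\rfloor)-\mu\big)_+\le\sqrt\mu+K\sqrt{n\beta}\le\sqrt\mu+\sqrt{8K\mu}.
\]
By Markov's inequality and \eqref{eq:slack}, $r_0\ge\lfloor n\beta\rfloor$ with probability tending to one. On that event $\xi\le1/(n\beta)\le K/\mu=o(\rho)$, and Step~2 gives \eqref{eq:xiY}.

Suppose instead that $\beta\ge8\alpha/K$. By Chebyshev's inequality and \eqref{eq:slack}, $N\le m_0(J)-1$ with probability tending to one. On that event $\xi\le Y$ by \eqref{eq:rm}. Now $v\ge4\mu/K$, so \eqref{eq:Y} gives
\[
2Y\le\sqrt{2K\log(2K)/\mu}+o_p(\rho)\le\rho+o_p(\rho).
\]
This proves \eqref{eq:xiY} in the second case.

\paragraph{Step 4: expectations.}
Fix $\delta>0$, and let $\mc B$ be the event that $(1+\rho)\xi+Y>(1+\delta)\rho$. By \eqref{eq:xiY}, $\Pr(\mc B)\to0$. We use \eqref{eq:sharp} outside $\mc B$, use \eqref{eq:crude} on $\mc B\cap\{N\le\mu(1+\rho)\}$, and use $\bar\ell\le1$ elsewhere. Since $\rho\ge\epsilon$, Lemma~\ref{lem:conc}(b) and the Cauchy--Schwarz inequality give
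\[
\E\ell\le\eta+(1+\delta)\rho+2\rho\Pr(\mc B)+2\sqrt{\E Y^2\,\Pr(\mc B)}+2/\sqrt\mu=(1+\delta+o(1))\rho .
\]
As $\delta$ and the sequence of laws were arbitrary, the upper bound follows.

\subsection{The lower bound from finite-sample validity}\label{app:jump}

Consider the laws $P_\theta$ in \eqref{eq:example} and the event $\mc E\defn\{\hat\zeta_1\le3/2,\ \hat\zeta_2\le3/2\}$. On $\mc E$, the box excludes every score vector with $H=1$ and $V\ne1/2$, so $L\ge\theta$. Outside $\mc E$, we have $\min_kb_k\le\theta/2$. If $\theta\le\alpha$, then $\beta\ge\theta$ by \eqref{eq:jump}, and hence $\E_\theta\ell\ge\frac12\Pr_\theta(\mc E^c)$.

For a given method, let $\mc R$ denote the supremum of its regret over regular laws in $\mc P_K$. The probability $\Pr_\theta(\mc E^c)$ is a polynomial in $\theta$, so letting $\theta\uparrow\alpha$ yields
\begin{equation}\label{eq:Ec}
\min\{\E_\alpha\ell,\ \mc R\}\ge\tfrac12\Pr\nolimits_\alpha(\mc E^c).
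\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Up to a null set, $\mc E$ cannot occur when more than $\alpha(n'+1)$ of the first $n'$ samples have $H=1$. Now apply \eqref{eq:Ec} and the central limit theorem.
\end{proof}

\begin{lemma}\label{lem:lb1}
Every sequence of valid methods satisfies $\mc R\ge(1-o(1))\epsilon$.
\end{lemma}

\begin{proof}
We may restrict attention to the terms of the sequence with $\mc R\le\epsilon$. Fix $c\in(0,1)$ and take $\theta=\alpha(1+c\epsilon)$. The law $P_\theta$ is regular with $\beta=\alpha/2$. By \eqref{eq:L}, we have $L\ge\min\{2\min_kb_k,\alpha\}=\alpha(1-\ell)$. Combining this with $L\ge\theta$ on $\mc E$ gives
\[
L/\alpha\ge1-\ell+c\epsilon\,\ind_{\mc E}.
\]
Validity means that $\E_\theta L\le\alpha$, and therefore
\begin{equation}\label{eq:pay}
\mc R\ge\E_\theta\ell\ge c\epsilon\Pr\nolimits_\theta(\mc E).
\end{equation}

Let $\Lambda$ be the likelihood ratio of the $n$ samples under $P_\theta$ relative to $P_\alpha$. It is the likelihood ratio of their Bernoulli indicators. A second-order Taylor expansion of the Bernoulli divergence gives
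\[
\E_\theta\log\Lambda=(1+o(1))\frac{n(\theta-\alpha)^2}{2\alpha(1-\alpha)}=\Big(\frac{c^2}{2}+o(1)\Big)\log\mu .
\]
The variance of $\log\Lambda$ under $P_\theta$ is
\[
n\theta(1-\theta)\log^2\frac{\theta(1-\alpha)}{\alpha(1-\theta)}=O(\mu\epsilon^2)=O(\log\mu).
\]
Since $c^2<c$, Chebyshev's inequality shows that $\Pr_\theta\{\Lambda>\mu^{c/2}\}\to0$. Using \eqref{eq:Ec},
\[
\Pr\nolimits_\theta(\mc E^c)\le o(1)+\mu^{c/2}\Pr\nolimits_\alpha(\mc E^c)\le o(1)+2\mu^{c/2}\epsilon\to0 .
\]
By \eqref{eq:pay}, $\liminf\mc R/\epsilon\ge c$. Let $c\uparrow1$.
\end{proof}

\subsection{The lower bound from the number of targets}

We use two standard facts. First, if $X_0,\dots,X_K$ are independent unit-scale gamma variables with sum $X_+$, then $(X_k/X_+)_k$ is Dirichlet with the same shape parameters and is independent of $X_+$. Second, if $\Xi$ is the average of $h$ independent standard exponentials, then
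\begin{equation}\label{eq:md}
\log\Pr\{\Xi\le1-z/\sqrt h\}=-(1+o(1))z^2/2\qquad\text{when }z\to\infty\text{ and }z/\sqrt h\to0 .
\end{equation}
This is the moderate deviation principle \citep[Theorem~3.7.1]{DZ}. For i.i.d.\ copies $\Xi_1,\dots,\Xi_K$ of $\Xi$, define $g\defn1-\E\min_k\Xi_k$.

\begin{lemma}\label{lem:dir}
Let $(\theta_0,\dots,\theta_K)$ be Dirichlet with parameters $a_0,\dots,a_K$, where $a_1,\dots,a_K\le h$ for an integer $h$. For all $x_1,\dots,x_K\ge0$,
\[
\E\min_{1\le k\le K}\theta_kx_k\le\frac{1-g}{K}\sum_{k=1}^Kx_k\,\E\theta_k .
\]
If $K\to\infty$ and $\log K=o(h)$, then $g\ge(1-o(1))\sqrt{2\log K/h}$.
\end{lemma}

\begin{proof}
Write $\theta_k=X_k/X_+$ and $y_k=x_k\E\theta_k=x_ka_k/\E X_+$. Since $\theta$ is independent of $X_+$,
\[
\E\min_k\theta_kx_k=\frac{\E\min_kX_kx_k}{\E X_+}=\E\min_k\frac{y_kX_k}{a_k}.
\]
For $k\ge1$, add to $X_k$ an independent gamma variable of shape $h-a_k$, taken to be zero if $a_k=h$, and call the sum $h\Xi_k$. The first fact above gives $\E[X_k/a_k\mid\Xi_1,\dots,\Xi_K]=\Xi_k$. By Jensen's inequality, the last display is at most $\E\min_ky_k\Xi_k$. This is a concave and symmetric function of $y$, so it does not decrease when every $y_k$ is replaced by the average of the $y_k$. This proves the first claim.

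For the second, fix $c\in(0,1)$ and put $z=c\sqrt{2\log K}$. By \eqref{eq:md}, each $\Xi_k$ is at most $1-z/\sqrt h$ with probability $K^{-c^2+o(1)}$. So $\min_k\Xi_k\le1-z/\sqrt h$ with probability tending to one. Also, $\E(\min_k\Xi_k-1)_+\le\E|\Xi_1-1|\le1/\sqrt h$. Thus $g\ge((1-o(1))z-1)/\sqrt h$. Let $c\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:lb2}
If $\Gamma=2K\log K$ along the sequence, then every sequence of valid methods satisfies $\mc R\ge(1-o(1))\rho$.
\end{lemma}

\begin{proof}
Here $2K\log K\ge\frac12\log\mu$, so $K\to\infty$. Put $\beta_0=\alpha/K$, so that $n\beta_0=2\log K/\rho^2$.

For a probability vector $\theta=(\theta_0,\dots,\theta_K)$, draw $H\in\{0,\dots,K\}$ from $\theta$ and an independent $V\sim\mathrm{Unif}(0,1)$. Let the $k$th score be $\ind\{H=k\}+V$. If $\theta_k>\beta_0$ for all $k\ge1$, then $G(t)=Kt$ in a neighborhood of $\beta_0$, so this law is regular with $\beta=\beta_0$.

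Fix $\gamma\in(0,1)$. Give $\theta$ the Dirichlet prior whose parameters sum to $\gamma n$ and equal $\gamma(1+\gamma)n\beta_0$ for each $k\ge1$. The remaining parameter is positive because $(1+\gamma)\alpha<1$. The scores determine $H$ almost surely. If $n_k$ samples have $H=k$, then the posterior is Dirichlet with the $k$th parameter increased by $n_k$. Define the events
\[
\mc A\defn\{\beta_0<\theta_k\le(1+2\gamma)\beta_0\text{ for all }k\ge1\},\qquad
\mc N\defn\{n_k\le(1+3\gamma)n\beta_0\text{ for all }k\ge1\}.
\]
Each $\theta_k$ with $k\ge1$ is a ratio of two gamma variables. Their shapes are at least $\gamma n\beta_0$, and their means have ratio $(1+\gamma)\beta_0$. Chernoff bounds for these variables, and for the binomial counts given $\theta$, yield a constant $c_\gamma>0$ such that
\begin{equation}\label{eq:bad}
1-\Pr(\mc A\cap\mc N)=O\big(Ke^{-c_\gamma n\beta_0}\big)=O\big(K^{1-2c_\gamma/\rho^2}\big)=o(\rho).
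\end{equation}
Here and below, probabilities and expectations include the prior.

Let $x_k=\min\{1,(2-\hat\zeta_k)_+\}$ and $Q=\min_{k\ge1}\theta_kx_k$. A test sample has $H=k$ and exceeds the $k$th threshold with probability $\theta_kx_k$. These events are disjoint, so $L\ge\sum_k\theta_kx_k$. Validity for each $\theta$ gives
\[
\E\sum_{k=1}^K\theta_kx_k\le\alpha .
\]
Condition on the data and the seed, which fixes $x_1,\dots,x_K$. On $\mc N$, the posterior parameters with $k\ge1$ are at most $h\defn\lceil(1+5\gamma)n\beta_0\rceil$. Applying Lemma~\ref{lem:dir} to the posterior and averaging gives
\begin{equation}\label{eq:Q}
\E[Q\ind_{\mc N}]\le\frac{1-g}{K}\,\E\sum_{k=1}^K\theta_kx_k\le(1-g)\beta_0 .
\end{equation}

On $\mc A$, we have $\min\{b_k,\beta_0\}\le\theta_kx_k$ for every $k$. Indeed, $b_k=\theta_kx_k$ when $x_k<1$, and $\beta_0<\theta_kx_k$ when $x_k=1$. Hence $\ell\ge1-Q/\beta_0$ on $\mc A$. Since the law is regular on $\mc A$, \eqref{eq:bad} and \eqref{eq:Q} give
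\[
\mc R\ge\E[\ell\,\ind_{\mc A\cap\mc N}]\ge\Pr(\mc A\cap\mc N)-\E[Q\ind_{\mc N}]/\beta_0\ge g-o(\rho).
\]
Finally, $2\log K/h=(1+o(1))\rho^2/(1+5\gamma)$, so Lemma~\ref{lem:dir} gives $g\ge(1-o(1))\rho/\sqrt{1+5\gamma}$. Let $\gamma\downarrow0$.
\end{proof}

\subsection{Completing the proof}

Split the sequence according to which term attains the maximum in $\Gamma$. Where $\Gamma=(1-\alpha)\log\mu$, we have $\rho=\epsilon$ and Lemma~\ref{lem:lb1} applies. Elsewhere, Lemma~\ref{lem:lb2} applies. Together with the upper bound, this proves \eqref{eq:main}. Both lower bounds concern the supremum over regular laws, so \eqref{eq:main} also holds with that restriction.

It remains to bound the regret when $\rho>\rho_0$, where $\rho_0$ corresponds to $\delta=1/2$. Infinite thresholds are valid, so $R\le1$. For a lower bound, fix $K$ and $\alpha$, and let $n_1$ be the first sample size above $n$ with $\rho(n_1)\le\rho_0$. Since $\Gamma$ is non-decreasing in the sample size,
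\[
\rho(n_1)^2\ge\frac{n_1-1}{n_1}\,\rho(n_1-1)^2\ge\frac{\rho_0^2}{2}.
\]
A method may ignore samples, so $R(n,K,\alpha)\ge R(n_1,K,\alpha)\ge\rho_0/(2\sqrt2)$. The same argument applies to the supremum over regular laws. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
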